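# Simultaneous minimax estimation of a continuous distribution function under entropy and other Bregman losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best invariant estimator $d_0$ of an absolutely continuous distribution function is minimax under squared error loss and under two entropy losses. We ask when one estimator improves on it under several losses at once. The losses are integrated Bregman losses with a positive continuous weight for which $d_0$ has finite risk, and the estimators are nonrandomized functions of the order statistics. For sample size $n$ and any $n$ such losses, we construct an estimator with smaller risk than $d_0$ under each loss and at every distribution. For $n\le 6$ this is sharp: there are $n+1$ losses for which $d_0$ is, up to null sets, the only common minimax estimator. For $n\ge 7$, every finite set of losses admits a common improvement, although a countable set need not. The two entropy losses and squared error loss admit a common improvement if and only if $n\ge2$.

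## 1. Introduction

Aggarwal (1955) found the best invariant estimator $d_0$ of a continuous distribution function $F$ under the loss

$$L(F,d)=\int (F(t)-d(t))^2\,dF(t). \tag{1.1}$$

Its minimaxity was proved by Yu (1992a), building on Yu and Chow (1991).

Mohammadi and van Zwet (2002) showed that the same estimator is best invariant and minimax, for every sample size, under the entropy losses

$$L(F,d)=\int\Big(\frac{F(t)}{d(t)}-\ln\frac{F(t)}{d(t)}-1\Big)\,dF(t) \tag{1.2}$$

and, apart from a constant factor,

$$L(F,d)=\int\Big(F(t)\ln\frac{F(t)}{d(t)}+(1-F(t))\ln\frac{1-F(t)}{1-d(t)}\Big)\,dF(t). \tag{1.3}$$

For minimax results under further losses, see Jafari Jozani et al. (2013).

Brown (1988) proved that $d_0$ is inadmissible under (1.1), and Yu (1989, 1992b) obtained further inadmissibility results, including results for weighted versions of (1.1). As far as we know, such results treat one loss at a time. The attraction of $d_0$, however, is that it is minimax under several losses together. It is therefore natural to ask whether it can be improved without giving up this property, and how many losses are needed to rule out an improvement. Hwang (1985) and Brown and Hwang (1989) studied domination under a whole class of losses in parametric problems, for increasing functions of a norm of the error.

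Call $w:(0,1)\to(0,\infty)$ a *weight* if it is continuous and $\int_0^1c^2(1-c)^2w(c)\,dc<\infty$. We consider the losses

$$L_w(F,d)=\int l_w(F(t),d(t))\,dF(t),\qquad l_w(x,y)=\int_x^y(c-x)w(c)\,dc. \tag{1.4}$$

The functions $l_w$ are Bregman divergences; see Savage (1971), Schervish (1989) and Ehm et al. (2016). The integrability condition says that $d_0$ has finite risk. The losses (1.1), (1.2) and (1.3) have the weights $2$, $c^{-2}$ and $1/(c(1-c))$. The *power weights* $c^{\beta-2}$, $\beta\ge0$, give homogeneous divergences (cf. Patton (2011)).

We say that a nonempty family $\mathcal W$ of weights is *improvable* if a single estimator has strictly smaller risk than $d_0$ for every $F$ and every $w\in\mathcal W$. We say that $\mathcal W$ *determines* $d_0$ if every estimator that is minimax for all $w\in\mathcal W$ equals $d_0$ almost everywhere. These properties exclude each other. Throughout, estimators are nonrandomized functions of the order statistics.

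Our main result is that the smallest family that determines $d_0$ has exactly $n+1$ members if $n\le6$, and is countably infinite if $n\ge7$. Every smaller family is improvable.

In Section 2 we compare an arbitrary estimator with a multinomial decision rule. In Section 3 we construct the improved estimators, including one for (1.1)–(1.3) when $n\ge2$. In Section 4 we prove the matching impossibility results. In particular, the two entropy losses determine $d_0$ when $n=1$.

## 2. The best invariant estimator

Let $\Theta_c$ be the class of absolutely continuous distribution functions on $(0,1)$. Let $\mathbf Y=(Y_1,\dots,Y_n)$ be the ordered values of a sample of size $n\geq1$ from $F\in\Theta_c$, and put $Y_0=0$, $Y_{n+1}=1$. An estimator is a Lebesgue measurable function $d(\mathbf Y,t)$ with values in $[0,1]$ that is nondecreasing in $t$. We write

$$m=n+1,\qquad N=n+2,\qquad u_i=i/N.$$

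Then $d_0(\mathbf Y,t)=u_i$ for $Y_{i-1}\le t<Y_i$, $i=1,\dots,m$.

For $0<z_1<\dots<z_m<1$, let $\delta_i(\mathbf z)$ be the value of $d$ at $t=z_i$ when the sample consists of the other $n$ coordinates. Regard $t$ in (1.4) as one more observation. Its rank is uniform and independent of the order statistics $\mathbf Z=(Z_1,\dots,Z_m)$ of the enlarged sample. Hence the risk is

$$R_w(F,d)=\frac1m\sum_{i=1}^mE\,l_w(U_i,\delta_i(\mathbf Z)), \tag{2.1}$$

where the $U_i=F(Z_i)$ are uniform order statistics and $EU_i=u_i$. In particular, $d_0$ has a finite constant risk $\rho_w$. Moreover,

$$l_w(x,y)-l_w(x,u_i)=\int_{u_i}^y(c-x)w(c)\,dc \tag{2.2}$$

is affine in $x$. An invariant estimator has constant $\delta_i$, so its risk is $\rho_w+m^{-1}\sum_il_w(u_i,\delta_i)$. Thus $d_0$ is best invariant for every weight.

For $1\le r\le m$, let $\mathcal K_r$ be the set of vectors $k=(k_1,\dots,k_r)$ of positive integers with sum $m$. Let $S_r$ be the set of vectors $p=(p_1,\dots,p_r)$ of positive numbers with sum 1. Divide $(0,1)$ into consecutive intervals of lengths $p_1,\dots,p_r$, and let $\kappa$ be the vector of the numbers of $U_j$ in these intervals. For $k\in\mathcal K_r$,

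$$M(k,p):=P(\kappa=k)=m!\prod_{a=1}^r\frac{p_a^{k_a}}{k_a!},$$

$$\mu_i(k,p):=E(U_i\mid\kappa=k)=p_1+\dots+p_{b-1}+\frac{s}{k_b+1}\,p_b. \tag{2.3}$$

Here $b=b(i,k)$ and $s$ are defined by $i=k_1+\dots+k_{b-1}+s$ and $1\le s\le k_b$.

An *array of order $r$* is a collection $v$ of numbers $v_i(k)\in[0,1]$, $1\le i\le m$, $k\in\mathcal K_r$. It is *nontrivial* if $v_i(k)\ne u_i$ for some $i$ and $k$. Put

$$D_w(v,p)=\sum_{i=1}^m\sum_{k\in\mathcal K_r}M(k,p)\int_{u_i}^{v_i(k)}(c-\mu_i(k,p))\,w(c)\,dc. \tag{2.4}$$

If $w$ is not integrable over one of the ranges of integration, then $D_w(v,p)=+\infty$ on $S_r$. Otherwise it is a polynomial in $p$.

The following lemma is a version, with several clusters of mass, of the approximation by invariant estimators in Yu and Chow (1991). The density argument is adapted from Mohammadi and van Zwet (2002, Lemmas 3.1 and 3.2). For the use of Ramsey's theorem to make a procedure order invariant, see Moran et al. (1985).

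We need the product Ramsey theorem (Graham et al. (1990), Section 5.1). Fix integers $k_1,\dots,k_m\ge0$, an integer $h$ and a finite number of colours. Let $A_1,\dots,A_m$ be sufficiently large disjoint finite sets, and colour the subsets of their union that have $k_a$ points in $A_a$ for each $a$. Then there are $h$-element sets $A_a'\subset A_a$ such that all these subsets lying in $\bigcup_aA_a'$ have the same colour.

**Lemma 2.1.** *Suppose that $d$ is not a.e. equal to $d_0$. Then there is a nontrivial array $v$, of some order $r$, such that for every weight $w$ and every $p\in S_r$,*

$$\sup_{F\in\Theta_c}R_w(F,d)\ge\rho_w+D_w(v,p)/m.$$

*Proof:* There are $i_0$, $\varepsilon>0$ and a set $B$ of positive measure on which $|\delta_{i_0}-u_{i_0}|\ge\varepsilon$. Let $L\geq2$ be an integer. A sufficiently small cube $I_1\times\dots\times I_m$ around a density point of $B$ has disjoint sides $I_1<\dots<I_m$, and $B$ fills a fraction greater than $1-L^{-m}$ of it.

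Let $A_a$ consist of $L$ independent uniform points of $I_a$. With positive probability, $A_1\times\dots\times A_m\subset B$. With probability one, the points are distinct and every increasing $m$-tuple from $\bigcup_aA_a$ is a Lebesgue point of all the $\delta_i$. Fix sets with these properties.

Let $h\ge m$ and partition $[0,1]$ into $h$ intervals of equal length. Colour an increasing $m$-tuple $\mathbf z$ by the intervals that contain $\delta_1(\mathbf z),\dots,\delta_m(\mathbf z)$. Take $L$ large, and apply the product Ramsey theorem successively to all vectors $k$ of $m$ nonnegative integers with sum $m$. We obtain $h$-element sets $A_a^h\subset A_a$ and numbers $v_i^h(k)\in[0,1]$ such that

$$|\delta_i(\mathbf z)-v_i^h(k)|\le1/h$$

whenever $\mathbf z$ has $k_a$ coordinates in $A_a^h$ for each $a$. Along a subsequence of values of $h$, all $v_i^h(k)$ converge to limits $v_i(k)$, and $|v_{i_0}(1,\dots,1)-u_{i_0}|\ge\varepsilon$.

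Among the $k$ with $v_i(k)\ne u_i$ for some $i$, choose one with the smallest number $r$ of nonzero coordinates. Keep only the corresponding $r$ sets $A^h_a$ and renumber them in increasing order. The limits now form a nontrivial array of order $r$, and $v_i(k)=u_i$ if one of the remaining $r$ coordinates of $k$ is zero.

Given $p\in S_r$, let $F_h$ spread mass $p_a/h$ uniformly over the $\eta_h$-neighbourhood of each point of $A_a^h$. Here $\eta_h$ is so small that these neighbourhoods are disjoint subsets of $(0,1)$. Represent the order statistics as $Z_j=F_h^{-1}(U_j)$, with the same $U_j$ for all $h$.

The probability that two $Z_j$ lie in the same neighbourhood is at most $m^2/h$. Given that they occupy specified distinct neighbourhoods, $\mathbf Z$ is uniform on a cube centred at a Lebesgue point. Hence, if the $\eta_h$ are small enough, $\delta_i(\mathbf Z)\to v_i(\kappa)$ in probability along the subsequence. As $l_w(x,\cdot)$ is continuous from $[0,1]$ into $[0,\infty]$, Fatou's lemma and (2.1) give

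$$\sup_FR_w(F,d)\ge\frac1m\sum_iE\,l_w(U_i,v_i(\kappa)).$$

By (2.2) and (2.3), the right side equals $\rho_w+D_w(v,p)/m$. $\square$

**Lemma 2.2.** *The estimator $d_0$ is minimax for every weight. A family $\mathcal W$ determines $d_0$ if, for every nontrivial array $v$ of order $r\ge2$, there are $w\in\mathcal W$ and $p\in S_r$ with $D_w(v,p)>0$.*

*Proof:* Let $v$ be nontrivial. If $r=1$, then $\mu_i=u_i$ and $D_w(v,1)>0$. If $r\ge2$, then $D_w(v,p)$ is either $+\infty$ or tends to zero as $p$ tends to a vertex. Both assertions now follow from Lemma 2.1. $\square$

For a real function $g$ on $\mathcal K_r$, define

$$T_ig(p)=\sum_{k\in\mathcal K_r}M(k,p)\,g(k)\,(\mu_i(k,p)-u_i).$$

When $r=2$, we write $k$ and $p$ for $k_1$ and $p_1$, and set $g(0)=g(m)=0$. For $1\le i,j\le m$, let

$$\Gamma_{ij}=\min(i,j)\,(N-\max(i,j)),\qquad B_j(p)=\binom Njp^j(1-p)^{N-j}.$$

**Lemma 2.3.** *For $r=2$,*

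$$N^2\,T_ig(p)=\sum_{j=1}^m\Gamma_{ij}\,(g(j-1)-g(j))\,B_j(p). \tag{2.5}$$

*Proof:* Checking the cases $k\ge i$ and $k<i$ in (2.3), we find

$$\mu_i(k,p)-u_i=\frac{p\,\Gamma_{i,k+1}}{N(k+1)}-\frac{(1-p)\,\Gamma_{ik}}{N(N-k)}.$$

Multiplication by $N^2M(k,p)$ turns the right side into $\Gamma_{i,k+1}B_{k+1}(p)-\Gamma_{ik}B_k(p)$. Now multiply by $g(k)$ and sum over $k$. $\square$

## 3. Simultaneous domination of the best invariant estimator

Call $\mathcal W$ *tame* if the functions $\ln w$, $w\in\mathcal W$, are equicontinuous on each compact subinterval of $(0,1)$. Every finite family is tame. So is every family of power weights with bounded exponents.

Brown's (1988) estimator corrects $d_0$ according to the numbers of observations on the two sides of a fixed point. We use general corrections of this kind and average over the point. The result is linear in the order statistics.

**Lemma 3.1.** *Let $\mathcal W$ be tame. Suppose that a real $m\times m$ matrix $(q_{ij})$ has the following properties:*

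*(i) $q_{ii}\ge0$ for all $i$;*

*(ii) the numbers $\zeta_i=-m^{-1}\sum_jq_{ij}/\Gamma_{ij}$ are nonnegative and not all zero;*

*(iii) $\sum_{i,j}w(u_i)q_{ij}B_j(p)\ge0$ for all $w\in\mathcal W$ and $p\in[0,1]$.*

*Put $\xi_{ij}=q_{ij}/\Gamma_{ij}+\zeta_i$ and, for $Y_{i-1}\le t<Y_i$,*

$$d_\varepsilon(\mathbf Y,t)=u_i+\varepsilon\Big(\sum_{j<i}\xi_{ij}Y_j+\xi_{ii}\,t+\sum_{j>i}\xi_{ij}Y_{j-1}\Big). \tag{3.1}$$

*Then, for all sufficiently small $\varepsilon>0$, $d_\varepsilon$ is an estimator and $R_w(F,d_\varepsilon)<\rho_w$ for all $F\in\Theta_c$ and $w\in\mathcal W$.*

*Proof:* We may normalize the weights by $w(1/2)=1$. On compact subintervals they are then equicontinuous, uniformly bounded and uniformly bounded away from zero.

The rows of $(\xi_{ij})$ sum to zero, so $g_i(k)=-\sum_{j\le k}\xi_{ij}$ vanishes at $k=0$ and $k=m$. Let $C=\max_{i,k}|g_i(k)|$, and let $\kappa_\tau$ be the number of $Z_j\le\tau$. For $d_\varepsilon$ we have $\delta_i(\mathbf Z)=u_i+\varepsilon H_i$, where

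$$H_i=\sum_j\xi_{ij}Z_j=\int_0^1g_i(\kappa_\tau)\,d\tau .$$

Since $|H_i|\le C$ and $\xi_{ii}\ge0$, the function $d_\varepsilon$ is nondecreasing in $t$ and takes values in $(0,1)$ as soon as $\varepsilon C<1/(2N)$.

Put $J(F)=\int_0^1F(\tau)(1-F(\tau))\,d\tau$, which is positive. As $P(0<\kappa_\tau<m)\le m^2F(\tau)(1-F(\tau))$,

$$E|H_i|\le Cm^2J(F). \tag{3.2}$$

Conditioning on $\kappa_\tau$ and using Lemma 2.3, we get

$$E\,H_i(U_i-u_i)=\int_0^1T_ig_i(F(\tau))\,d\tau=N^{-2}\sum_j\Gamma_{ij}\xi_{ij}\int_0^1B_j(F(\tau))\,d\tau.$$

Now $\Gamma_{ij}\ge1$ and $\sum_{j=1}^mB_j(p)\ge p(1-p)$. Therefore (ii) and (iii) yield

$$\sum_iw(u_i)\,E\,H_i(U_i-u_i)\ge N^{-2}J(F)\sum_iw(u_i)\zeta_i\ge c_0J(F), \tag{3.3}$$

where $c_0>0$ depends on neither $w$ nor $F$.

For $|c-u_i|\le\varepsilon C$, $x\in[0,1]$ and $w\in\mathcal W$, we have

$$|(c-x)w(c)-(u_i-x)w(u_i)|\le\omega(\varepsilon),$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. By (2.1), (2.2), (3.2) and (3.3),

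$$m\,(R_w(F,d_\varepsilon)-\rho_w)\le-\varepsilon\,\big(c_0-Cm^3\omega(\varepsilon)\big)\,J(F).$$

This is negative for small $\varepsilon$, simultaneously for all $w$ and $F$. $\square$

**Theorem 3.1.** *Let $n\ge1$ and let $\mathcal W$ be tame. If the vectors $(w(u_1),\dots,w(u_m))$, $w\in\mathcal W$, do not span $\mathbf R^{n+1}$, then $\mathcal W$ is improvable. In particular, every family of at most $n$ weights is improvable.*

*Proof:* Choose $\lambda\ne0$ with $\sum_i\lambda_iw(u_i)=0$ for all $w\in\mathcal W$. Since weights are positive, $\lambda$ has coordinates of both signs. Replacing $\lambda$ by $-\lambda$ if necessary, assume that $\lambda_m\ge0$.

Put $o_i=i/(N-i)$, so that $1/\Gamma_{ij}=\max(o_i,o_j)/(ij)$. Let $f$ be the continuous function that is linear between consecutive $o_i$, is constant on each side of $[o_1,o_m]$, and satisfies $f(o_i)=1(\lambda_i<0)$. Let $\nu_j$ be the jump of $f'$ at $o_j$.

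If $\lambda_j<0$, then $f$ has a maximum at $o_j$, and otherwise it has a minimum there. Hence $\lambda_j\nu_j\ge0$. Also $\sum_j\nu_j=0$, and

$$f(o)=\sum_j\nu_j\max(o,o_j),$$

because both sides have the same jumps of slope and vanish for $o\ge o_m$.

Take $q_{ij}=j\lambda_i\nu_j$. Then (i) of Lemma 3.1 holds, and the sum in (iii) is zero. Finally,

$$\sum_jq_{ij}/\Gamma_{ij}=\lambda_if(o_i)/i=\min(\lambda_i,0)/i,$$

which gives (ii). $\square$

**Corollary 3.1.** *For every $n\ge2$, there is an estimator with smaller risk than $d_0$ at every $F\in\Theta_c$ under each of the losses (1.1), (1.2) and (1.3).*

*Proof:* For $n\ge3$, apply Theorem 3.1. For $n=2$, we have

$$(\Gamma_{ij})=\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix},\qquad\text{and we take}\qquad(q_{ij})=\begin{pmatrix}6&-4&0\\-12&24&0\\6&-13&0\end{pmatrix}.$$

The sums $\sum_jq_{ij}/\Gamma_{ij}$ are $0,0,-1/2$. The three vectors $(w(u_i))$ are positive multiples of $(1,1,1)$, $(36,9,4)$ and $(4,3,4)$. Multiplying these by $(q_{ij})$ gives $(0,7,0)$, $(132,20,0)$ and $(12,4,0)$. Thus Lemma 3.1 applies. $\square$

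In Theorem 3.1 the corrections on different sample intervals are balanced against each other, and the balance depends on the losses. We now show that, for $n\ge7$, a correction on a single interval is enough.

For fixed $i$, define a linear functional $\ell_i$ on the span of $\theta,\theta^2,\dots,\theta^m$ by

$$\ell_i(\theta^j)=\sigma_j:=\frac1{\binom Nj\Gamma_{ij}}. \tag{3.4}$$

**Lemma 3.2.** *Let $n\ge7$. Put $i=4$ if $n=7$, and $i=5$ otherwise. There is a polynomial $A(\theta)=\sum_{j=1}^ma_j\theta^j$, nonnegative on $[0,\infty)$, with $a_i\ge0$ and $\ell_i(A)<0$.*

*Proof:* We take $A(\theta)=\theta^{i-2}V(\theta)^2$.

For $N=9$, let $V=9-40\theta+20\theta^2-\theta^3$. Then

$$(a_2,\dots,a_8)=(81,-720,1960,-1618,480,-40,1),$$

$$10080\,(\sigma_2,\dots,\sigma_8)=(28,8,4,5,10,35,280).$$

The inner product of these vectors is $-62$, and $a_4=1960$.

For $N=10$, let $V=13-39\theta+13\theta^2-\theta^3$. Then

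$$(a_3,\dots,a_9)=(169,-1014,1859,-1040,247,-26,1),$$

$$12600\,(\sigma_3,\dots,\sigma_9)=(7,3,2,3,7,28,252).$$

The inner product is $-8$, and $a_5=1859$.

For $N\ge11$, let $V=12-9(N-6)\theta+(N-6)(N-7)\theta^2$. Then $a_5>0$ and

$$\frac{(\sigma_3,\dots,\sigma_7)}{\sigma_5}=\Big(\frac{(N-3)(N-4)}{12},\ \frac{N-4}4,\ 1,\ \frac6{N-6},\ \frac{42}{(N-6)(N-7)}\Big).$$

Consequently

$$\begin{aligned}\ell_5(A)/\sigma_5&=12(N-3)(N-4)-54(N-4)(N-6)+81(N-6)^2-42(N-6)(N-7)\\&=3N(10-N)<0.\qquad\square\end{aligned}$$

**Theorem 3.2.** *For $n\ge7$, every tame family of weights is improvable, and in particular every finite family is. The improved estimator can be taken of the form (3.1), where only $\varepsilon$ depends on the family and $d_0$ is changed on only one sample interval.*

*Proof:* With $i$ and $A$ as in Lemma 3.2, put $q_{ij}=a_j/\binom Nj$ and let all other rows be zero. Conditions (i) and (ii) of Lemma 3.1 follow from $a_i\ge0$ and $\ell_i(A)<0$. For $p<1$, the sum in (iii) equals

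$$w(u_i)(1-p)^NA\big(p/(1-p)\big)\ge0,$$

and it vanishes at $p=1$. $\square$

**Remark 3.1.** The proof of Lemma 3.1 uses only the continuity of $F$. After an increasing homeomorphism of $\mathbf R$ onto $(0,1)$, the results of this section therefore hold for all continuous distribution functions on $\mathbf R$. We have not tried to maximize the gain in risk. By Lemma 2.2, its infimum over $F$ is necessarily zero.

## 4. Uniqueness of the common minimax estimator

We first show that Corollary 3.1 fails for $n=1$, even without the loss (1.1).

**Theorem 4.1.** *For $n=1$, every estimator that is minimax under both (1.2) and (1.3) equals $d_0$ a.e.*

*Proof:* We apply Lemma 2.2 with $w_1(c)=c^{-2}$ and $w_2(c)=1/(c(1-c))$. A nontrivial array of order 2 is a pair $(v_1,v_2)\ne(1/3,2/3)$. If a coordinate equals 0 or 1, then $D_{w_2}=\infty$. Otherwise $D_w(v,p)=2p(1-p)G_w(p)$, where

$$G_w(p)=\int_{1/3}^{v_1}\Big(c-\frac p2\Big)w(c)\,dc+\int_{2/3}^{v_2}\Big(c-\frac{1+p}2\Big)w(c)\,dc.$$

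Adding the integrands gives

$$G_{w_1}(1)+G_{w_2}(0)=\frac32\sum_{i=1}^2\int_{u_i}^{v_i}\frac{c-u_i}{c^2(1-c)}\,dc>0.$$

By continuity, $G_{w_1}$ or $G_{w_2}$ is positive somewhere in $(0,1)$. $\square$

The next two lemmas show that, for $n\le6$, no correction on a single interval can work as it did in Theorem 3.2, however many cut points it uses.

Reversing the coordinates of $k$ and $p$ changes $\mu_i-u_i$ into $-(\mu_{N-i}-u_{N-i})$. In both proofs we may therefore assume that $i\le N/2\le4$.

**Lemma 4.1.** *Let $n\le6$, $r=2$ and $1\le i\le m$. If $T_ig\ge0$ on $(0,1)$, then $g=0$.*

*Proof:* By (2.5), $Q=N^2T_ig$ equals $\sum_jq_jB_j$, where $q_j=\Gamma_{ij}(g(j-1)-g(j))$. Hence $\sum_jq_j/\Gamma_{ij}=0$. It suffices to show that $Q=0$.

Let $i\le2$. Then $\Gamma_{ij}=i(N-j)$ for $j\ge2$, and $\Gamma_{i1}\le i(N-1)$. Also $q_1\ge0$, because $Q'(0)\ge0$. Thus

$$0=\sum_j\frac{q_j}{\Gamma_{ij}}\ge\frac1i\sum_j\frac{q_j}{N-j}=\frac1i\int_0^1\frac{Q(p)}{1-p}\,dp,$$

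and so $Q=0$.

Four pairs $(N,i)$ remain. Write $Q(p)=(1-p)^NA(p/(1-p))$. Then $A\ge0$ on $[0,\infty)$, $A(0)=0$, $\deg A\le m$ and $\ell_i(A)=0$.

A polynomial that is nonnegative on $[0,\infty)$ is a sum of terms $V^2$ and $\theta V^2$ with real polynomials $V$ (Pólya and Szegő (1976), Part VI, Problem 45). Apply this to $A/\theta$. Since leading coefficients cannot cancel, $A$ is a sum of terms $\theta V^2$ and $\theta^2V^2$ of degree at most $m$.

It follows that $A=0$, provided that the largest Hankel matrices $\mathsf H_1=(\sigma_{1+a+b})_{a,b\ge0}$ and $\mathsf H_2=(\sigma_{2+a+b})_{a,b\ge0}$ that can be formed from $\sigma_1,\dots,\sigma_m$ are positive definite. The table lists a positive multiple of the sequence (3.4), with the leading principal minors for that multiple.

| $(N,i)$ | sequence | minors of $\mathsf H_1$ | minors of $\mathsf H_2$ |
|---|---|---|---|
| $(6,3)$ | 10, 2, 1, 2, 10 | 10, 6, 27 | 2, 3 |
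| $(7,3)$ | 90, 15, 6, 8, 20, 120 | 90, 315, 1764 | 15, 84, 5488 |
| $(8,3)$ | 63, 9, 3, 3, 5, 15, 105 | 63, 108, 108, 3096 | 9, 18, 108 |
| $(8,4)$ | 105, 15, 5, 3, 5, 15, 105 | 105, 300, 880, 48256 | 15, 20, 48 |

All the minors are positive. $\square$

For larger $r$ we integrate against improper Dirichlet measures, as in the stepwise Bayes method (cf. Brown (1981) and Cohen and Kuo (1985)).

Let $\mathbf e_a$ be the $a$-th unit vector. For a vector $\alpha\ge0$, let $\Pi_\alpha$ be the measure $\prod_ap_a^{\alpha_a-1}dp$ on the simplex. If all $k_a\ge1$, then $\prod_ap_a^{k_a}\,d\Pi_\alpha$ is a finite positive multiple of a Dirichlet distribution, whose mean is proportional to $k+\alpha$. Since $\mu_i$ is linear in $p$, its average $\bar\mu_i(k)$ under this distribution is its value at the mean. For $\alpha=\mathbf e_a$, (2.3) gives

$$N(\bar\mu_i(k)-u_i)=\begin{cases}-s/(k_b+1)\in(-1,0),&b<a,\\0,&b=a,\\1-s/(k_b+1)\in(0,1),&b>a.\end{cases} \tag{4.1}$$

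**Lemma 4.2.** *Let $n\le6$, $2\le r\le m$ and $1\le i\le m$. If $T_ig\ge0$ on $S_r$, then $g=0$.*

*Proof:* By Lemma 4.1 we may assume that $r\ge3$. Write $b=b(i,k)$. We begin with three observations.

(a) *If $T_ig\equiv0$, then $g=0$.*

Replace $\mu_i(k,p)-u_i$ by the linear form $\mu_i(k,p)-u_i\sum_ap_a$, which makes $T_ig$ homogeneous. The coefficient of $p_1$ in this form is $1-u_i$ or $i/(k_1+1)-u_i$, and is positive in both cases. If $k$ is the lexicographically largest vector with $g(k)\ne0$, the monomial with exponent $k+\mathbf e_1$ therefore has a nonzero coefficient.

(b) *Let $1\le a<r$. If $b\in\{a,a+1\}$ whenever $g(k)\ne0$, then $g=0$.*

Write $p=(\pi p',(1-\pi)p'')$ with $p'\in S_a$ and $p''\in S_{r-a}$. Integrate $p'$ against $\Pi_{\mathbf e_a}$ and $p''$ against $\Pi_{\mathbf e_1}$, omitting the integration if the simplex is a point. With $k^*=k_1+\dots+k_a$, the average of $\mu_i(k,p)$ is

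$$\frac{\pi i}{k^*+1}\quad\text{if }b=a,\qquad\pi+\frac{(1-\pi)(i-k^*)}{m-k^*+1}\quad\text{if }b=a+1.$$

These are the values (2.3) for two intervals. Thus the integral is $T_i\tilde g(\pi)$ for some function $\tilde g$ on $\mathcal K_2$. It is nonnegative, so it vanishes by Lemma 4.1. Then the nonnegative integrand vanishes too, and (a) applies.

(c) *Let $1<a<r$. Suppose that each $k$ with $k_a=1$ satisfies either $|b-a|\le1$, or $b>a+1$ and $g(k)\le0$. Then $g(k)=0$ whenever $k_a=1$.*

Divide $T_ig$ by $p_a$ and let $p_a\to0$. This leaves a nonnegative polynomial on the face $p_a=0$, which involves only the $k$ with $k_a=1$. Integrate it against the Dirichlet measure on that face with $\alpha=\mathbf e_{a-1}+\mathbf e_{a+1}$.

The mean belonging to $k$ is $(k-\mathbf e_a+\mathbf e_{a-1}+\mathbf e_{a+1})/N$. By (2.3), the value of $\mu_i-u_i$ there is zero if $|b-a|\le1$ and positive if $b>a+1$. The integral is thus nonpositive, so the polynomial vanishes. The argument of (a), applied to this polynomial, proves (c).

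We now go through the cases. If $i\le2$, then $b\le2$ and (b) applies. If $i=3$, then $b\le3$, so (c) with $a=2$ shows that $g(k)=0$ when $k_2=1$. This includes all $k$ with $b=3$, and again (b) applies.

There remains $i=4$, $m=7$. Here $r-3\le b\le4$.

If $r\ge6$, then $b\in\{3,4\}$, and (b) applies.

If $r=5$, then (c) applies with $a=3$. Both $b=2$ and $b=4$ force $k_3=1$. Hence $g$ is supported on vectors with $b=3$, and (b) applies.

If $r=4$, the only vector with $b=4$ is $(1,1,1,4)$. Dividing $T_ig$ by $p_1p_2p_3p_4$ and letting $p\to\mathbf e_4$ gives $g(1,1,1,4)(1/5-1/2)\ge0$. So (c) applies with $a=2$. In particular, $g$ vanishes at $(1,1,1,4)$ and at $(4,1,1,1)$, which is the only vector with $b=1$. Now apply (b).

If $r=3$, then (c) with $a=2$ shows that $g$ is supported on vectors with $k_2\ge2$. Among these, only $(4,2,1)$ and $(1,2,4)$ have $b\ne2$. Dividing $T_ig$ by $p_1p_2^2p_3$ and letting $p\to\mathbf e_1$ or $p\to\mathbf e_3$, we find that $g(4,2,1)\ge0$ and $g(1,2,4)\le0$. By (4.1), $\int T_ig\,d\Pi_{\mathbf e_2}\le0$. Therefore $T_ig\equiv0$, and (a) completes the proof. $\square$

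**Theorem 4.2.** *For $1\le n\le6$, there are $n+1$ polynomial weights that determine $d_0$.*

*Proof:* Fix $r\ge2$ and $i$. Consider the closed cone of real collections $\gamma=(\gamma_j(k))$, $1\le j\le m$, $k\in\mathcal K_r$, with $\gamma_j\ge0$ for $j<i$ and $\gamma_j\le0$ for $j>i$. Put $g=\sum_j\gamma_j$ and

$$\begin{aligned}\Phi(\gamma,p)&=\sum_{j,k}M(k,p)\,\gamma_j(k)\,(u_i-\mu_j(k,p))\\&=-T_ig(p)+\sum_{j\ne i}\sum_kM(k,p)\,\gamma_j(k)\,(\mu_i(k,p)-\mu_j(k,p)).\end{aligned}$$

Since $\mu_j(k,p)$ is strictly increasing in $j$, each term of the last sum is nonnegative. If $\Phi(\gamma,\cdot)\le0$ on $S_r$, then $T_ig\ge0$, and $g=0$ by Lemma 4.2. It follows that $\gamma_j=0$ for $j\ne i$, and hence that $\gamma=0$.

By compactness and homogeneity, there is therefore an $\eta\in(0,1/N)$ such that, on the cone,

$$\sup_{p\in S_r}\Phi(\gamma,p)\ge2\eta\|\gamma\|,\qquad\text{where }\|\gamma\|=\sum_{j,k}|\gamma_j(k)|. \tag{4.2}$$

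We choose the same $\eta$ for all $r$ and $i$. Let $\psi_i(c)=\max(0,1-|c-u_i|/\eta)$ and $K>2m/\eta^2$. By Weierstrass' theorem, there are polynomials $w_1,\dots,w_m$ with

$$K\psi_i<w_i<K\psi_i+1\quad\text{on }[0,1].$$

Let $v$ be a nontrivial array of order $r\ge2$. Put $\Delta=\max_{j,k}|v_j(k)-u_j|$, and choose $i$ so that the maximum is attained with $j=i$. The numbers

$$\gamma_j(k)=\int_{u_j}^{v_j(k)}\psi_i(c)\,dc$$

form an element of the cone for this $i$, and $\|\gamma\|\ge\min(\Delta,\eta)/2\ge\eta\Delta/2$.

Define $D_{\psi_i}$ by (2.4). Since $|c-u_i|\le\eta$ on the support of $\psi_i$, we have $|D_{\psi_i}(v,p)-\Phi(\gamma,p)|\le\eta\|\gamma\|$. Also $|D_{w_i}-KD_{\psi_i}|\le m\Delta$. Together with (4.2), this gives

$$\sup_pD_{w_i}(v,p)\ge K\eta\|\gamma\|-m\Delta\ge(K\eta^2/2-m)\Delta>0.$$

Lemma 2.2 now applies. $\square$

Finally, we show that tameness cannot be dropped from Theorem 3.2.

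**Theorem 4.3.** *Let $n\ge1$ and let $\mathcal B\subset[0,\infty)$ be unbounded. Then the power weights $c^{\beta-2}$, $\beta\in\mathcal B$, determine $d_0$.*

*Proof:* Let $v$ be a nontrivial array of order $r\ge2$. Let $c^*$ be the largest value of $\max(u_i,v_i(k))$ over the pairs $(i,k)$ with $v_i(k)\ne u_i$. Call a pair *upward* if $u_i<v_i(k)=c^*$, and *downward* if $v_i(k)<u_i=c^*$. There is at least one such pair.

By (2.4), $D_w(v,p)=\int_0^1\Psi(c,p)w(c)\,dc$ for bounded $w$, where $\Psi$ is bounded and vanishes for $c>c^*$. On a left neighbourhood of $c^*$, $\Psi$ coincides with

$$\Psi^*(c,p)=\sum_{\text{upward}}M(k,p)(c-\mu_i(k,p))+\sum_{\text{downward}}M(k,p)(\mu_i(k,p)-c).$$

We claim that, for some $p\in S_r$, this is positive for all $c<c^*$ close to $c^*$.

If there are only upward pairs, integrate against $\Pi_{\mathbf e_r}$. By (4.1), $\bar\mu_i(k)\le u_i<c^*$ for these pairs. Hence $\Psi^*(c^*,p)>0$ for some $p$.

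Otherwise $c^*=u_j$ for some $j$, and we integrate against $\Pi_{\mathbf e_1}$. By (4.1), $u_i\le\bar\mu_i(k)<u_i+1/N$. At $c=c^*$, downward pairs therefore contribute nonnegative amounts to the integral, and upward pairs contribute positive amounts. If there is an upward pair, then again $\Psi^*(c^*,p)>0$ for some $p$. If there is none, then $\Psi^*(c^*,p)\ge0$ for some $p$, and $\Psi^*$ is strictly decreasing in $c$. This proves the claim.

Fix such a $p$, and choose $0<c_1<c_2<c^*$ with $\Psi(\cdot,p)>0$ on $(c_1,c^*)$. For $w(c)=c^{\beta-2}$ and $\beta\ge2$,

$$D_w(v,p)\ge c_2^{\beta-2}\int_{c_2}^{c^*}\Psi(c,p)\,dc-c_1^{\beta-2}\sup_c|\Psi(c,p)|.$$

This is positive for all large $\beta$, and Lemma 2.2 applies. $\square$

Combining Theorems 3.1, 3.2, 4.2 and 4.3, we arrive at the main result.

**Theorem 4.4.** *For the losses (1.4) and the estimators of Section 2, the smallest cardinality of a family of weights that determines $d_0$ is $n+1$ if $1\le n\le6$, and is countably infinite if $n\ge7$. In both cases, every family of smaller cardinality is improvable. For $n\ge7$, a family of power weights is improvable if its exponents are bounded, and determines $d_0$ otherwise.*

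**Remark 4.1.** Lemma 2.1 does not use the monotonicity of $d$ in $t$, while the estimators (3.1) are monotone. The thresholds in Theorem 4.4 are therefore the same whether or not estimates are required to be nondecreasing.
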